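# On the Best Metric for Memory-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cybenko, Saarinen, Gray, Wu and Khrabrov measure the difficulty of a nearest neighbor problem by the variation of the target $f$ over balls of a given probability, and by the integral $V(f,g)=\int|\nabla f|\,g^{1-1/d}$, where $g$ is the input density. We ask how small these quantities can be made for all sigmoidal networks at once, by a metric chosen without seeing any labels. Consider networks whose output weights have absolute sum at most one. For every density on $\mathbf R^d$, the best such metric gives the nearest neighbor rule a worst-case error asymptotic to $L(g)\Gamma(1+1/d)N^{-1/d}$. We identify $L(g)$ and show that its maximum is exactly $1/2$ in every dimension. The corresponding sharp bound for $V(f,g)$ is $d/(d!)^{1/d}<e$. Both maxima are attained by the coefficients of a polynomial with independent real roots. For a general class of targets, we determine the best bound on $V(f,g)$ to within a factor $e$.

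## 1. Introduction

A memory-based method predicts at a new input by averaging the labels of nearby stored inputs. Cybenko et al. [1] attribute the success of such methods to a coupling between the target and the input distribution, which can make their integral $V(f,g)$ small. They set this explanation beside Barron's theory [2], in which the tractable targets are superpositions of sigmoids with small output weights.

In the Euclidean metric, a target that is simple in Barron's sense can be very hard for nearest neighbors. Take the uniform distribution on a thin slab, and let the target be a single threshold unit that bisects its thickness. For any fixed sample size, the error tends to $1/2$ as the slab gets thinner.

However, it is remarked in [1] that the metric may vary from place to place. This suggests a question. *If the metric may be adapted to the input distribution, but not to the target, how well can it serve all sigmoidal networks simultaneously, and which distribution is the hardest?* We answer this with exact constants.

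Local metrics have long been fitted to the labels [3, 4], and balls of given probability have been used to analyze a fixed metric [5]. The closest work to ours is in computational geometry. Chazelle and Welzl [6, 7] showed that any $N$ points have a spanning tree of which every hyperplane cuts $O(N^{1-1/d})$ edges. Har-Peled [8] treats this by linear programming duality, Haussler's packing theorem [9] controls the dependence on dimension, and [10] gives recent algorithms. The order $N^{-1/d}$ is therefore to be expected, and our finite-sample upper bound is a variant of those arguments. They lose constant factors, however, and do not identify a worst distribution.

A second source is harmonic analysis. The quantity $1/|K_x|$ below is a form of Guth's visibility [11], which Zhang [12] combined with Bézout's theorem. These works contain discrete relatives of the corollary in Section 6, with unspecified constants depending on $d$. Minimax methods for such problems are developed in [13]. Volumes of convex bodies are used to count intersections in [14], and Reisner's inequality is applied to visibility in [15]. To our knowledge, the exact asymptotics, the two sharp constants, their extremal distribution and the characterization in Section 6 are new.

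Section 2 fixes notation, and Section 3 constructs the hardest distribution. Section 4 reviews the geometric tools. Section 5 determines the error in the best metric, and Section 6 does the same for $V(f,g)$. Section 7 discusses consequences and open questions.

## 2. Background

Throughout, $d\ge2$ and $d\mu=g\,dx$ is a probability distribution on $\mathbf R^d$. No regularity of $g$ is assumed. We write $|K|$ for the volume of a set $K$. The targets form the class $\mathcal S$ of finite sums
$$f(x)=c_0+\sum_{j\ge1} c_j\phi_j(a_j\cdot x+b_j),\qquad \sum_{j\ge1}|c_j|\le1,$$
where each $\phi_j:\mathbf R\to[0,1]$ is nondecreasing. The number of units and the inner weights are unrestricted.

Call a Borel metric $D$ *admissible* if its spheres are $\mu$-null. For each $x$, the rank
$$u(x,y)=\mu\{z:D(x,z)<D(x,y)\}$$
is then uniform on $[0,1]$ when $y$ has law $\mu$. Thus $B(x,\rho)=\{y:u(x,y)\le\rho\}$ is a ball of probability $\rho$. Following [1], put
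$$V_D(f,\mu,\rho)=\frac1\rho\int\!\!\int_{B(x,\rho)}|f(x)-f(y)|\,d\mu(y)\,d\mu(x).$$

Let $X_0,\dots,X_N$ be independent with law $\mu$, and let $X_{(j)}$ be the $j$th nearest neighbor of $X_0$ among the others. For $1\le k<N$, the quantities of interest are
$$V^*(\mu,\rho)=\inf_D\sup_{f\in\mathcal S}V_D(f,\mu,\rho),$$
$$R^*(\mu,k,N)=\inf_D\sup_{f\in\mathcal S}E\Big|f(X_0)-\frac1k\sum_{j=1}^kf(X_{(j)})\Big|.$$
The infima are over admissible metrics. The metric may depend on $\mu$, $\rho$, $k$ and $N$, but not on $f$.

These are two cases of one problem. Let $\pi$ be a probability measure on $(0,1)$ with $\int\rho^{-1}d\pi<\infty$. Put $V_D(f,\mu,\pi)=\int V_D(f,\mu,\rho)\,d\pi(\rho)$, define $V^*(\mu,\pi)$ accordingly, and set
$$m(\pi)=\frac d{d+1}\int\rho^{1/d}\,d\pi(\rho).$$
As a function of $f$, $V_D$ is a seminorm that vanishes on constants, and
$$V_D(f,\mu,\pi)\le2\|f\|_{L^1(\mu)}\int\rho^{-1}d\pi.\tag{1}$$
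Since $\phi=\int_0^1\mathbf 1[\phi>t]\,dt$, its supremum over $\mathcal S$ equals its supremum over indicators of halfspaces.

The rank $\rho$ of $X_{(k+1)}$ has the law $\pi_{k,N}=\mathrm{Beta}(k+1,N-k)$. Given $X_0$ and $\rho$, the $k$ nearer points form an independent sample from $\mu$ conditioned on $B(X_0,\rho)$. The expected error of the $k$ nearest neighbor rule is therefore at most $V_D(f,\mu,\pi_{k,N})$, with equality when $f$ is an indicator. Hence
$$R^*(\mu,k,N)=V^*(\mu,\pi_{k,N}),\qquad 
m(\pi_{k,N})=\frac d{d+1}\,\frac{\Gamma(k+1+1/d)\,\Gamma(N+1)}{\Gamma(k+1)\,\Gamma(N+1+1/d)}.$$
In particular, $m(\pi_{1,N})\sim\Gamma(1+1/d)N^{-1/d}$.

The best metrics will compare the activations of one hidden layer. Let $\sigma(t)=1/(1+e^{-t})$, and call $s(x)=\sigma(a\cdot x+b)$ with $a\ne0$ a *logistic unit*. A *layer metric* has the form
$$D(x,y)=\sum_{j=1}^n\lambda_j|s_j(x)-s_j(y)|,\qquad\lambda_j>0,\quad\sum_j\lambda_j=1,$$
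where the $s_j$ are logistic units whose vectors $a_j$ span $\mathbf R^d$. Such a metric increases strictly along rays from $x$, so it is admissible. Its local norm and unit ball are
$$\|v\|_x=\sum_j\lambda_j|\nabla s_j(x)\cdot v|,\qquad K_x=\{v:\|v\|_x\le1\}.$$
Define
$$L(g)=\sup\int g(x)^{1-1/d}|K_x|^{-1/d}\,dx,\tag{2}$$
the supremum being over layer metrics. Clearly $L(g)>0$.

We will use the following consequence of Fatou's lemma. The bound $\int g^{1-1/d}|K_x|^{-1/d}\le L(g)$ is preserved when fields of norms converge $\mu$-almost everywhere to a field of norms. In particular, Riemann sums extend it to the continuous mixtures of logistic units used below.

## 3. The Hardest Distribution

Identify $x\in\mathbf R^d$ with the polynomial
$$P_x(t)=t^d+x_1t^{d-1}+\dots+x_d.$$
Let $\mu_*$ be the law of $x$ when the $d$ roots are independent and uniform on $(0,1)$. On the open set $\Omega$ of polynomials with $d$ distinct roots in $(0,1)$, the ordered roots $\tau_1(x)<\dots<\tau_d(x)$ are smooth coordinates. The density there is
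$$g_*=d!\,|\det(\nabla\tau_1,\dots,\nabla\tau_d)|.\tag{3}$$

For each $t$, the function $h_t(x)=\mathbf 1[P_x(t)>0]$ is the indicator of a halfspace. Put
$$D_*(x,y)=\int_0^1|h_t(x)-h_t(y)|\,dt.$$
If $X$ and $Y$ are independent with law $\mu_*$, their roots divide $(0,1)$ into $2d+1$ intervals, and $P_XP_Y<0$ on the $d$ even-numbered ones. The lengths are exchangeable, so $D_*(X,Y)$ has the law of the $d$th smallest of $2d$ uniform variables. Thus
$$\mathrm{Prob}\{D_*(X,Y)\le r\}\le\binom{2d}{d}r^d\le(4r)^d.$$

The integral of $D_*$ over any set of pairs of probability $\rho$ is consequently at least $\frac14\int_0^\rho u^{1/d}du$. Apply this to the set $\{(x,y):y\in B(x,\rho)\}$ for any admissible $D$. It gives $\int_0^1V_D(h_t,\mu_*,\pi)\,dt\ge m(\pi)/4$, and so
$$V^*(\mu_*,\pi)\ge m(\pi)/4.\tag{4}$$

We also need a local calculation. Let $s_{t,\beta}(x)=\sigma(\beta P_x(t))$ and $a(t)=(t^{d-1},\dots,1)$, and fix $x\in\Omega$. As $\beta\to\infty$, the measure $\beta\sigma'(\beta P_x(t))\,dt$ on $[0,1]$ converges weakly to $\sum_i\delta_{\tau_i}/|P_x'(\tau_i)|$. Implicit differentiation gives $\nabla\tau_i=-a(\tau_i)/P_x'(\tau_i)$. Hence, for every seminorm $q$,
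$$\int_0^1q(\nabla s_{t,\beta}(x))\,dt\longrightarrow\sum_{i=1}^dq(\nabla\tau_i(x)).\tag{5}$$

The remark following (2) therefore applies to the norms $\sum_i|\nabla\tau_i(x)\cdot v|$. By (3), their unit balls are cross-polytopes of volume $2^d/g_*(x)$. We conclude that
$$L(g_*)\ge1/2.\tag{6}$$

## 4. Crossing Distances and Zonotopes

A layer metric is a crossing distance in the sense of Chazelle and Welzl. Choose $j$ with probability $\lambda_j$, and choose $t$ uniformly in $(0,1)$. Then $D(x,y)$ is the probability that the hyperplane $\{s_j=t\}$ separates $x$ from $y$.

Let $r(x,\rho)=\sup_{y\in B(x,\rho)}D(x,y)$. The cell-counting argument of [6, 7] bounds this radius. We include it in order to have explicit constants.

**Lemma 1** – *For every layer metric, $\int r(x,\rho)^d\,d\mu(x)\le e\,2^d\rho$.*

**Proof** – Consider $n$ hyperplanes in general position, and let $0\le l\le n-d$. We claim that at least $\binom{l+d}{d}$ cells lie within $l$ crossings of any given cell. This is clear if $l=0$ or the dimension is one.

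Otherwise, delete a hyperplane $H$ that supports a facet of the given cell. Each cell of the smaller arrangement within $l-1$ crossings contains an original cell within $l$ crossings. If $H$ cuts it, count only its part on the far side of $H$. Next, each cell of the arrangement induced on $H$, within $l$ crossings of the facet, borders an original cell on the near side of $H$ that is within $l$ crossings. All the cells counted are distinct. By induction, there are at least $\binom{l-1+d}{d}+\binom{l+d-1}{d-1}=\binom{l+d}{d}$ of them.

Now take distinct points $x_1,\dots,x_M$, with $M\ge2$, and put $\delta_i=\min_{j\ne i}D(x_i,x_j)$. Draw $n$ independent hyperplanes as above, and perturb them into general position without moving them across the points. Almost surely, $nD(x_i,x_j)+o(n)$ of them separate $x_i$ from $x_j$. For fixed $\theta<1/2$ and large $n$, the sets of cells within $\lfloor\theta n\delta_i\rfloor$ crossings of $x_i$ are thus disjoint. There are $(1+o(1))n^d/d!$ cells in all. Letting $n\to\infty$ and then $\theta\to1/2$, the claim gives
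$$\sum_i\delta_i^d\le2^d.$$

The lemma is trivial for $\rho>1/2$, since $D\le1$. Otherwise take $M=\lfloor1/\rho\rfloor$ independent points from $\mu$. Given $x_1$, we have $\delta_1\ge r(x_1,\rho)$ with probability at least $(1-\rho)^{M-1}$. Therefore
$$M(1-\rho)^{M-1}\int r(x,\rho)^d\,d\mu\le2^d.$$
The function $\rho(1-\rho)^{M-1}$ increases on $[0,1/M]$, and $\rho>1/(M+1)$. Hence $M\rho(1-\rho)^{M-1}\ge(M/(M+1))^M\ge1/e$. □

The sharp constant comes from a different tool. A *zonotope* is a Minkowski sum of finitely many segments, and $Z^\circ$ denotes the polar of $Z$.

**Theorem (Reisner [16])** – *A zonotope $Z\subset\mathbf R^d$ with center $0$ and nonempty interior satisfies $|Z|\,|Z^\circ|\ge4^d/d!$.*

**Lemma 2** – *For every layer metric, $\int|K_x|^{-1}dx\le2^{-d}$.*

**Proof** – The body $K_x$ is the polar of $Z_x=\sum_j\lambda_j[-\nabla s_j(x),\nabla s_j(x)]$. The volume formula for zonotopes reads
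$$|Z_x|=\frac{2^d}{d!}\sum_{j_1,\dots,j_d}\lambda_{j_1}\cdots\lambda_{j_d}\,|\det(\nabla s_{j_1}(x),\dots,\nabla s_{j_d}(x))|.$$
Each determinant either vanishes identically or is the Jacobian of a diffeomorphism onto $(0,1)^d$. Thus $\int|Z_x|\,dx\le2^d/d!$, and Reisner's theorem finishes the proof. □

## 5. Analysis of the Best Metric

**Theorem 1** – *Let $\mu$ have any density $g$ on $\mathbf R^d$.*

*(a) The infimum defining $V^*(\mu,\pi)$ may be restricted to layer metrics, and $V^*(\mu,\pi)\le4m(\pi)$. For $\mu=\mu_*$, it is at least $m(\pi)/4$.*

*(b) As $\rho\to0$ and $k/N\to0$, respectively,*
$$V^*(\mu,\rho)\sim\frac d{d+1}L(g)\,\rho^{1/d},\qquad R^*(\mu,k,N)\sim L(g)\,m(\pi_{k,N}).$$

*(c) We have $L(g)\le1/2$, with equality for $g=g_*$.*

*(d) Let $w_1,\dots,w_N$ be nonnegative weights with sum one, computed from $X_0,\dots,X_N$ without the labels. The rule $\sum_iw_if(X_i)$ has worst-case expected error over $\mathcal S$ at least $R^*(\mu,1,N)$.*

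In particular,
$$\max_g\ \lim_{N\to\infty}N^{1/d}R^*(\mu,1,N)=\tfrac12\,\Gamma(1+1/d).$$

**Outline of Proof** – By duality, the best metric is the layer metric in which neighbors are, on average, farthest apart. For a fixed layer metric, the local norms determine this average distance as $\rho\to0$. The difficulty is that the maximizing metric changes with $\rho$ and may oscillate on the scale of the balls. We therefore build competing neighborhoods from norms averaged over a fixed window. They are valid for all but a small fraction of the mass, and Lemma 1 controls the rest.

**Proof** – For a layer metric, put
$$\Phi_D(\rho)=\frac1\rho\int\!\!\int_{B(x,\rho)}D(x,y)\,d\mu(y)\,d\mu(x)=\frac1\rho\int_0^\rho\!\!\int r(x,u)\,d\mu(x)\,du,$$
and let $\Phi_D(\pi)=\int\Phi_D(\rho)\,d\pi(\rho)$.

*Step 1: Duality.* We show that
$$V^*(\mu,\pi)=\sup_D\Phi_D(\pi),\tag{7}$$
with the supremum over layer metrics. Among sets of probability $\rho$, the ball $B(x,\rho)$ minimizes the integral of $D(x,\cdot)$. Every admissible $D'$ therefore satisfies
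$$\sum_j\lambda_jV_{D'}(s_j,\mu,\pi)\ge\Phi_D(\pi).\tag{8}$$
This gives one inequality in (7).

For the other, fix $\epsilon>0$. The map $(a,b)\mapsto\mathbf 1[a\cdot x+b>0]$ is continuous from the unit sphere of $\mathbf R^{d+1}$ to $L^1(\mu)$. By compactness, there are logistic units $s_1,\dots,s_n$ such that every halfspace indicator is within $\epsilon$ of one of them. We may assume that their vectors span $\mathbf R^d$.

For $\lambda$ in the closed probability simplex, put
$$D_\lambda(x,y)=\sum_j\lambda_j|s_j(x)-s_j(y)|,\qquad \gamma_j(\lambda)=V_{D_\lambda}(s_j,\mu,\pi),\qquad\Phi(\lambda)=\lambda\cdot\gamma(\lambda).$$
On the boundary of the simplex, $D_\lambda$ may be only a pseudometric. It still increases strictly along almost every ray, so its spheres are null and (8) still applies. Null spheres imply that $u(x,y)$ is continuous in $\lambda$. Since $\{u=\rho\}$ is null, dominated convergence shows that $\gamma$ is continuous.

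Let $\lambda$ maximize $\Phi$, and put $\lambda'=(1-t)\lambda+te_j$, where $e_j$ is the $j$th vertex and $0<t<1$. By (8),
$$\Phi(\lambda)\ge\Phi(\lambda')=(1-t)\,\lambda\cdot\gamma(\lambda')+t\gamma_j(\lambda')\ge(1-t)\Phi(\lambda)+t\gamma_j(\lambda').$$
Hence $\gamma_j(\lambda')\le\Phi(\lambda)$. Letting $t\to0$ gives $\gamma_j(\lambda)\le\Phi(\lambda)$ for every $j$.

A nearby interior point of the simplex gives a layer metric $D$ with $V_D(s_j,\mu,\pi)\le\Phi_D(\pi)+\epsilon$ for every $j$. By (1),
$$\sup_{f\in\mathcal S}V_D(f,\mu,\pi)\le\Phi_D(\pi)+\epsilon+2\epsilon\int\rho^{-1}d\pi.$$
This proves (7), and shows that layer metrics suffice.

*Step 2: Parts (a), (c) and (d).* Lemma 1 gives $\int r(x,u)\,d\mu\le2(eu)^{1/d}\le4u^{1/d}$. Together with (7) and (4), this proves (a).

By Hölder's inequality and Lemma 2,
$$\int g^{1-1/d}|K_x|^{-1/d}dx\le\Big(\int|K_x|^{-1}dx\Big)^{1/d}\le\frac12.$$
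Together with (6), this proves (c).

For (d), fix a layer metric and take as target the indicator of one side of its random hyperplane. The average error is
$$E\sum_iw_iD(X_0,X_i)\ge E\min_{i\ge1}D(X_0,X_i)=\Phi_D(\pi_{1,N}).$$
Now take the supremum over $D$ and use (7).

*Step 3: The lower bound in (b).* Fix a layer metric. We have $D(x,x+v)=\|v\|_x+o(|v|)$, and $D$ increases along rays. At a Lebesgue point of $g$ with $g(x)>0$, it follows that
$$\mu\{y:D(x,y)\le t\}\sim g(x)|K_x|\,t^d\qquad(t\to0).$$
Thus $r(x,u)\sim(u/(g(x)|K_x|))^{1/d}$ as $u\to0$. By Fatou's lemma,
$$\liminf_{\rho\to0}\rho^{-1/d}\Phi_D(\rho)\ge\frac d{d+1}\int g^{1-1/d}|K_x|^{-1/d}dx.\tag{9}$$

*Step 4: The upper bound in (b).* We prove that
$$\limsup_{\rho\to0}\ \rho^{-1/d}\sup_D\Phi_D(\rho)\le\frac d{d+1}L(g).\tag{10}$$
Fix $0<\epsilon<1/4$. By Lusin's theorem, there is a compact set $F$ with $\mu(F)>1-\epsilon$ on which $g$ is positive and continuous. By uniform continuity and the Lebesgue density theorem, a sufficiently small open Euclidean ball $U$ centered at $0$ satisfies
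$$g(y)\le(1+\epsilon)g(z)\quad\text{whenever }y,z\in F\text{ and }y-z\in U,\tag{11}$$
$$\int_F\frac{|F\cap(x+U)|}{|U|}\,d\mu(x)>1-2\epsilon.\tag{12}$$

Fix a reference layer metric, with local norms $\|\cdot\|^0_z$. Given any layer metric $D$, define
$$\|v\|_z'=\frac{1-\epsilon}{|U|}\int_{z+U}\|v\|_y\,dy+\epsilon\|v\|^0_z,$$
and let $K'_z$ be its unit ball. Translates of logistic units are logistic units, so the remark following (2) gives
$$\int g^{1-1/d}|K_z'|^{-1/d}dz\le L(g).\tag{13}$$

For $z\in F$ we have $c|v|\le\|v\|'_z\le C|v|$, with positive constants independent of $D$. The reference norm gives the lower bound. The upper bound holds because, for a logistic unit $s$, the integral $\int_{z+U}|\nabla s|$ is at most the area of a central section of $U$. Put
$$t_z=\Big(\frac{\rho}{g(z)|K_z'|}\Big)^{1/d},\qquad T_z=t_zK'_z.$$
Then $|T_z|=\rho/g(z)$. Also, $T_z\subset\{|v|\le C'\rho^{1/d}\}$, where $C'$ is independent of $D$, $\rho$ and $z\in F$.

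Our competing neighborhoods are described by the kernel
$$p(x,y)=\frac{\mathbf 1_F(x)\mathbf 1_F(y)}{(1+\epsilon)\rho|U|}\int_F\mathbf 1[x,y\in z+U]\;\mathbf 1[y-x\in T_z]\,dz.$$
Clearly $0\le p\le1/\rho$. By (11), its mass $\alpha(x)=\int p(x,y)\,d\mu(y)$ is at most one. For all $x$ and $y$,
$$\big(D(x,y)-r(x,\rho)\big)\big(\rho^{-1}\mathbf 1_{B(x,\rho)}(y)-p(x,y)\big)\le0.$$
Integration gives
$$\Phi_D(\rho)\le\iint Dp\,d\mu\,d\mu+\int r(x,\rho)(1-\alpha(x))\,d\mu(x).\tag{14}$$

To bound the first term, note that $D(x,x+v)\le\int_0^1\|v\|_{x+tv}\,dt$. Since $z+U$ is convex,
$$\int\mathbf 1[x,x+v\in z+U]\,D(x,x+v)\,dx\le\int_{z+U}\|v\|_y\,dy\le\frac{|U|}{1-\epsilon}\|v\|'_z.$$
Moreover, $\int_{T_z}\|v\|_z'\,dv=\frac d{d+1}t_z|T_z|$. Using (11) for both $g(x)$ and $g(y)$, and then (13), we obtain
$$\iint Dp\,d\mu\,d\mu\le\frac{1+\epsilon}{1-\epsilon}\,\frac d{d+1}\int_Fg(z)t_z\,dz\le\frac{1+\epsilon}{1-\epsilon}\,\frac d{d+1}L(g)\rho^{1/d}.$$

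By Hölder's inequality and Lemma 1, the second term of (14) is at most
$$4\rho^{1/d}\Big(1-\int\alpha\,d\mu\Big)^{1-1/d}.$$
Let $x\in F$ be a density point of $F$, and let $z\in F\cap(x+U)$. The fraction of $x+T_z$ outside $F\cap(z+U)$ is at most
$$\frac{g(z)}\rho\,\Big|\{y:|y-x|\le C'\rho^{1/d}\}\setminus\big(F\cap(z+U)\big)\Big|.$$
This expression does not involve $D$, and it tends to zero with $\rho$. On the remaining part of $x+T_z$, (11) gives $g\ge g(z)/(1+\epsilon)$. Fatou's lemma and (12) now yield
$$\liminf_{\rho\to0}\ \inf_D\int\alpha\,d\mu\ge\frac{1-2\epsilon}{(1+\epsilon)^2}\ge1-4\epsilon.$$
The left side of (10) is therefore at most
$$\frac{1+\epsilon}{1-\epsilon}\,\frac d{d+1}L(g)+4(4\epsilon)^{1-1/d}.$$
Letting $\epsilon\to0$ proves (10). With (7) and (9), this gives the first assertion of (b).

*Step 5: Nearest neighbors.* For $\pi=\pi_{k,N}$ we have $\int\rho^{-1}d\pi=N/k$. Jensen's inequality gives
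$$m(\pi)\ge\frac d{d+1}(k/N)^{1/d}.\tag{15}$$
For fixed $\rho_0>0$, Markov's inequality gives $\pi\{\rho>\rho_0\}\le2k/(N\rho_0)$. This is $o(m(\pi))$ as $k/N\to0$, because $d\ge2$. Since $0\le\Phi_D\le1$, we may integrate the estimates (9) and (10) against $\pi$ over $\rho\le\rho_0$ and neglect the rest. The second assertion of (b) follows from (7). □

## 6. Analysis of the Integral $V(f,g)$

In [1], $V(f,g)$ arises as the first order coefficient in a bound on the variation over small Euclidean balls. Suppose instead that the small balls at $x$ are images of Euclidean balls under $A(x)$. Here $A$ is a measurable field of symmetric positive definite matrices of determinant one, which we call a *shape field*. The corresponding integral is
$$V_A(f,g)=\int|A(x)\nabla f(x)|\,g(x)^{1-1/d}\,dx.$$

Constant shape fields give no uniform bound, even for logistic units. Let $g$ be the equal mixture of the uniform densities on the $d$ slabs $\{x\in[-1,1]^d:|x_i|\le\delta\}$. Some column of $A$ has length at least one. A steep unit across the corresponding slab then has $V_A\ge c_d\,\delta^{1/d-1}$, which is unbounded as $\delta\to0$.

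For a class $\mathcal F$ of locally Lipschitz functions, define
$$M(\mathcal F)=\sup_g\inf_A\sup_{f\in\mathcal F}V_A(f,g),$$
$$J(\mathcal F)=\sup_{f_1,\dots,f_d\in\mathcal F}\int|\det(\nabla f_1,\dots,\nabla f_d)|\,dx.$$
The last integral is the volume of the image of $(f_1,\dots,f_d)$, counted with multiplicity. It involves neither a metric nor a distribution. Put $\kappa_d=d/(d!)^{1/d}$, and note that $\kappa_d<e$.

**Theorem 2** – *Suppose that $\mathcal F$ contains $d$ functions whose gradients are linearly independent almost everywhere. Then*
$$J(\mathcal F)^{1/d}\le M(\mathcal F)\le\kappa_d\,J(\mathcal F)^{1/d}.$$
*For each $g$, a single shape field satisfies $V_A(f,g)\le\kappa_dJ(\mathcal F)^{1/d}$ for all $f\in\mathcal F$. Both constants are sharp in every dimension. For the class of logistic units, $M=\kappa_d$, and the supremum is attained at $g_*$.*

**Outline of Proof** – For a weighted average of finitely many targets, the shape can be optimized separately at each point. Convexity turns the resulting bound on averages into a bound for each target. To pass to the whole class we use Komlós's theorem [17]: a bounded sequence in $L^1(\mu)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable limit.

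**Proof** – Write $J=J(\mathcal F)$.

*Step 1: The lower bound.* Hadamard's inequality and the inequality of arithmetic and geometric means give
$$\sum_{i=1}^d|A\xi_i|\ge d\,|\det(\xi_1,\dots,\xi_d)|^{1/d}\qquad(\det A=1).\tag{16}$$
Take $f_1,\dots,f_d\in\mathcal F$ and a Euclidean ball on which $|\det(\nabla f_1,\dots,\nabla f_d)|$ has integral $I>0$. Let $g$ be this function, restricted to the ball and divided by $I$. By (16), $\max_iV_A(f_i,g)\ge I^{1/d}$ for every $A$. Hence $M\ge J^{1/d}$.

For the upper bound we may assume $J<\infty$. Put $\theta=\kappa_dJ^{1/d}$.

*Step 2: Optimization at a point.* For vectors $\xi_1,\dots,\xi_n$, we claim that
$$\inf_{\det A=1}\sum_j|A\xi_j|\le d\Big(\sum_{|S|=d}|\det\xi_S|\Big)^{1/d},\tag{17}$$
where $\xi_S$ is the matrix with columns indexed by $S$. This estimate comes from the work of Petty [18] and Ball [19], and its proof is short. By polar decomposition, it makes no difference whether $A$ is required to be symmetric positive definite.

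If the vectors do not span, the infimum is zero. Otherwise it is attained, and after a change of coordinates we may assume that it is attained at the identity. Discard zero vectors, write $\xi_j=c_ju_j$ with $c_j=|\xi_j|$, and put $c=\sum_jc_j$. The first order condition is $\sum_jc_ju_ju_j^T=(c/d)\,\mathrm{Id}$. By the Cauchy–Binet formula and the bound $|\det u_S|\le1$,
$$(c/d)^d=\sum_S\Big(\prod_{j\in S}c_j\Big)(\det u_S)^2\le\sum_S|\det\xi_S|.$$
This proves (17).

*Step 3: Finitely many targets.* Take $f_1,\dots,f_n\in\mathcal F$, a probability vector $\lambda$, and $\epsilon>0$. Apply (17) to $\xi_j=\lambda_j\nabla f_j(x)$. Where $g(x)>0$, let $A(x)$ be the first member of a fixed countable dense set of shapes that comes within $\epsilon g(x)^{1/d}$ of the infimum. Elsewhere use the identity. This choice is measurable, and Hölder's inequality gives
$$\sum_j\lambda_jV_A(f_j,g)\le\kappa_d\Big(\sum_{j_1,\dots,j_d}\lambda_{j_1}\cdots\lambda_{j_d}\int|\det(\nabla f_{j_1},\dots,\nabla f_{j_d})|\Big)^{1/d}+\epsilon\le\theta+\epsilon.\tag{18}$$

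Let $\mathcal C$ be the set of $y\in\mathbf R^n$ for which some shape field has $V_A(f_j,g)\le y_j$ for all $j$. It is nonempty, by (18) with equal weights. It is also convex: a convex combination of shapes has determinant at least one, and rescaling it to determinant one can only decrease $V_A$.

Suppose that $(\theta',\dots,\theta')\notin\mathcal C$ for some $\theta'>\theta$. Since $\mathcal C$ is closed under increasing coordinates, separation gives a probability vector $\lambda$ with $\lambda\cdot y\ge\theta'$ on $\mathcal C$. Apply (18) to the positive weights $(1-t)\lambda_j+t/n$. This produces $y\in\mathcal C$ with $\lambda\cdot y\le(\theta+\epsilon)/(1-t)$, a contradiction for small $t$ and $\epsilon$.

*Step 4: All targets.* Choose $f_1,f_2,\ldots\in\mathcal F$ whose gradients are dense in $L^1_{\rm loc}$ among the gradients of $\mathcal F$. Let the first $d$ be the functions in the hypothesis. Step 3 gives shape fields $A_n$, $n\ge d$, with
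$$V_{A_n}(f_j,g)\le\theta+1/n\qquad(j\le n).$$
There is a measurable function $c$, positive almost everywhere, such that $\sum_{j\le d}|A\nabla f_j(x)|\ge c(x)\|A\|$ for every matrix $A$. Thus $c\,g^{-1/d}A_n$ is bounded in $L^1(\mu)$.

Apply Komlós's theorem on $d^2$ disjoint copies of the space, one for each matrix entry. A subsequence of $A_n$ then has Cesàro means converging $\mu$-almost everywhere to a finite field $A$. This limit is symmetric positive definite with $\det A\ge1$, and it is unchanged if finitely many terms are dropped. Convexity and Fatou's lemma give $V_A(f_j,g)\le\theta$ for every $j$.

Every gradient from $\mathcal F$ is an almost everywhere limit of gradients $\nabla f_j$. Another application of Fatou's lemma extends the bound to all of $\mathcal F$. Finally, rescale $A$ to determinant one.

*Step 5: Sharpness.* For $\mathcal F=\{\sigma(x_1),\dots,\sigma(x_d)\}$ we have $J=1$. Let $q=\prod_i\sigma'(x_i)$, and let $A$ be diagonal with entries $q^{1/d}/\sigma'(x_i)$. Each member of $\mathcal F$ has $V_A=\int q^{1/d}g^{1-1/d}\le1$. Hence $M=1$.

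For the class of all logistic units, $J=1$ as in Lemma 2. For any shape field, Fatou's lemma together with (5), (16) and (3) gives
$$\sup_fV_A(f,g_*)\ge\liminf_{\beta\to\infty}\int_0^1V_A(s_{t,\beta},g_*)\,dt\ge\int_\Omega\sum_i|A\nabla\tau_i|\,g_*^{1-1/d}\,dx\ge\kappa_d.\qquad\square$$

The same constant serves a much larger class of targets.

**Corollary** – *For every density $g$, there is a shape field $A$ such that*
$$V_A(\phi\circ P,g)\le\kappa_d\deg P$$
*for every nonconstant polynomial $P$ and every nondecreasing $C^1$ function $\phi:\mathbf R\to[0,1]$. The constant cannot be improved, even for degree one.*

**Proof** – By Bézout's theorem, a system $P_i(x)=t_i$, $1\le i\le d$, has at most $\prod_i\deg P_i$ nonsingular solutions. The area formula gives
$$\int\prod_i\phi_i'(P_i(x))\,|\det(\nabla P_1,\dots,\nabla P_d)|\,dx\le\prod_i\deg P_i.$$
The functions $(\phi\circ P)/\deg P$ therefore form a class with $J\le1$, and Theorem 2 applies. □

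On $\{g>0\}$, the measurable Riemannian metric $g^{2/d}A^{-2}$ has volume element $d\mu$, and $V_A(f,g)$ is the total variation of $f$ in that metric. By the coarea formula, the corollary has a purely geometric form. *Every probability density is the volume element of a measurable Riemannian metric in which, for each polynomial $P$, almost every level set has area at most $e\deg P$.*

## 7. Discussion

The first order bound in [1] is proportional to $\rho^{1/d}V(f,g)$. Our results show what a metric chosen without labels can do for each factor. It can make the second factor less than $e$ for every smooth network in $\mathcal S$, whatever the density and the dimension. It cannot improve the exponent $1/d$ for any density, because $L(g)>0$. Under $\mu_*$, Theorem 1 and (15) show that every averaging rule needs $N\ge(6\epsilon)^{-d}$ samples to reach worst-case error $\epsilon$. Rates like Barron's are thus out of reach for such rules unless the weights depend on the labels.

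The hardest density is not much harder than familiar ones. If $g(x)=\prod_ig_i(x_i)$, the norms $\frac1d\sum_ig_i(x_i)|v_i|$ are limits of logistic mixtures, as one sees by convolving each $g_i$ with a narrow logistic density. They give $L(g)\ge1/(2\kappa_d)$. Since $L$ is affine invariant, every product density and every Gaussian density has $1/(2e)<L(g)\le1/2$.

Theorem 2 also applies to deep networks. Consider networks with $\ell$ hidden layers of $n\ge2$ rectified linear units each, followed by a logistic output. When $d$ of them are run side by side, each layer cuts each existing linear region into at most $\sum_{i\le d}\binom{dn}{i}\le(en)^d$ pieces. Each final region contributes at most one to $J$. Hence one shape field gives $V_A(f,g)\le e(en)^\ell$ for all these networks, independently of their weights and of the dimension.

Several questions remain. For finite samples, we have located the best constant multiplying $m(\pi)$ only between $1/4$ and $4$. We have not classified the densities with $L(g)=1/2$, nor shown that a single metric attains the limit in Theorem 1 as $N$ grows. Finally, the proof finds the metric by maximizing a concave function of $\lambda$ that can be estimated from unlabeled data. It would be useful to know how many units and unlabeled samples this requires.

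## References

[1] G. Cybenko, S. Saarinen, R. Gray, Y. Wu, and A. Khrabrov, "On the effectiveness of memory-based methods in machine learning."

[2] A. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, 1993.

[3] R. Short and K. Fukunaga, "The optimal distance measure for nearest neighbor classification," *IEEE Transactions on Information Theory*, vol. 27, pp. 622–627, 1981.

[4] T. Hastie and R. Tibshirani, "Discriminant adaptive nearest neighbor classification," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 18, pp. 607–616, 1996.

[5] K. Chaudhuri and S. Dasgupta, "Rates of convergence for nearest neighbor classification," arXiv:1407.0067, 2014.

[6] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete and Computational Geometry*, vol. 4, pp. 467–489, 1989.

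[7] E. Welzl, "On spanning trees with low crossing numbers," Tech. Rep. B 92-02, Freie Universität Berlin, 1992.

[8] S. Har-Peled, "Approximating spanning trees with low crossing number," arXiv:0907.1131, 2009.

[9] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *Journal of Combinatorial Theory, Series A*, vol. 69, pp. 217–232, 1995.

[10] M. Csikós and N. Mustafa, "Algorithms for discrepancy, matchings and approximations: fast, simple, and practical," arXiv:2209.01147, 2022.

[11] L. Guth, "The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture," *Acta Mathematica*, vol. 205, pp. 263–286, 2010.

[12] R. Zhang, "The endpoint perturbed Brascamp–Lieb inequalities with examples," *Analysis and PDE*, vol. 11, pp. 555–581, 2018.

[13] A. Carbery, T. Hänninen, and S. Valdimarsson, "Multilinear duality and factorisation for Brascamp–Lieb-type inequalities," *Journal of the European Mathematical Society*, vol. 25, 2023.

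[14] D. Akhiezer and B. Kazarnovskii, "Average number of zeros and mixed symplectic volume of Finsler sets," arXiv:1802.02741, 2018.

[15] S. Brazitikos and D.-M. Liakopoulos, "Sharp estimates for some integral-geometric quantities related to transversality, curvature and visibility," arXiv:2511.18602, 2025.

[16] S. Reisner, "Zonoids with minimal volume-product," *Mathematische Zeitschrift*, vol. 192, pp. 339–346, 1986.

[17] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 18, pp. 217–229, 1967.

[18] C. Petty, "Surface area of a convex body under affine transformations," *Proceedings of the American Mathematical Society*, vol. 12, pp. 824–828, 1961.

[19] K. Ball, "Shadows of convex bodies," *Transactions of the American Mathematical Society*, vol. 327, pp. 891–901, 1991.
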